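# A Constant-Factor Approximation for Fair Minimum Representation $k$-Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum representation fairness, introduced by Lawless and Günlük, asks that each demographic group make up an $\alpha$ fraction of a prescribed number of clusters, as when a minority is owed a majority in some electoral districts. Existing algorithms for the problem are heuristics built on integer programming. We give a randomized polynomial-time constant-factor approximation for the $k$-medians objective that meets every representation requirement exactly. It works in every metric and for any number of clusters, with $\alpha$ and the number of groups fixed. For disjoint groups and $\alpha>1/2$, all clusters are nonempty, provided each group has a constant number of members per cluster it is owed. Without a lower bound on cluster sizes, the result extends to overlapping groups and all thresholds. The main step shows that the cost of a fair assignment is, up to a constant factor, a sum of terms that each depend on a single point-to-center distance. We also show that no approximation is possible for an unbounded number of groups unless P = NP, and that the $k$-means version with three groups is at least as hard to approximate as capacitated $k$-median.

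## 1 Introduction

A group often benefits from a cluster only after its share passes a threshold. A minority spread evenly over all districts, for example, elects nobody. Lawless and Günlük [1] model this by requiring each group to reach the threshold in a given number of clusters. Their algorithm, MiniReL, solves an NP-hard assignment problem in each iteration and stops at a local optimum. They ask for more efficient algorithms, or for polynomial-time methods that guarantee approximate fairness.

The usual method in fair clustering is to compute centers without the fairness constraints and then reassign the points. For minimum representation this can be arbitrarily bad [2, Theorem 3]. An algorithm has to decide where each group wins, and the cost of winning one cluster depends on which points the other clusters can spare. Centers, winners and assignments are therefore coupled.

In this paper we remove this coupling at the price of a constant factor. For the $k$-medians objective, this gives exact fairness and a global cost guarantee in polynomial time.

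### 1.1 Minimum Representation Fair $k$-Medians Problem

The input is a set $\mathcal X$ of $n$ points with a metric $d$, a number of clusters $K$, and groups $X_g\subseteq\mathcal X$ with integer requirements $\beta_g\ge0$ for $g\in\mathcal G$. Distinct points may be at distance zero. We scale distances to be integers and put $\Delta=\max(1,\operatorname{diam}\mathcal X)$.

**Definition 1** (Minimum representation fairness [1]). Group $g$ is *$\alpha$-represented* in a cluster $C$ if $|C\cap X_g|\ge\alpha|C|$. A partition $C_1,\dots,C_K$ of $\mathcal X$ is *fair* if every group $g$ is $\alpha$-represented in at least $\beta_g$ of its clusters.

**Definition 2** (Fair $k$-medians problem [2]). Find a fair partition, and a center $c_k\in C_k$ for each nonempty cluster, minimizing $\sum_k\sum_{x\in C_k}d(x,c_k)$.

By a *constant-factor approximation* we mean a randomized polynomial-time algorithm that never returns an infeasible solution and, on a feasible instance, returns one of cost $O(\mathrm{OPT})$ with probability at least $1/2$. Repetition makes the failure probability exponentially small. Our main result concerns the voting setting that motivated the model.

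**Theorem 1.1.** *Fix the number of groups and a rational $\alpha=p/q\in(1/2,1]$. Fair $k$-medians with exactly $K$ nonempty clusters has a constant-factor approximation on instances in which the groups are disjoint and $|X_g|\ge p\beta_g$ for all $g$.*

The size condition is used only to keep the clusters nonempty. Under the equality of opportunity rule of [1], $\beta_g=\lfloor K|X_g|/n\rfloor$, so the condition holds whenever the average cluster has at least $p$ points.

If no lower bound is placed on cluster sizes, an empty cluster represents every group. Fairness then says that group $g$ falls below the threshold in at most $K-\beta_g$ clusters. For this version we need no assumption on how the groups overlap or how large they are.

**Theorem 1.2.** *Fix the number of groups and rational thresholds $\alpha_g\in(0,1]$. Fair $k$-medians without cardinality constraints has a constant-factor approximation. So does the corresponding fair assignment problem, in which $K$ centers in $\mathcal X$ are prescribed.*

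### 1.2 Related Work

The closest work is [1] and its extended version [2]. The latter introduces the $k$-medians objective. It also gives a flow-based rounding with additive fairness violation, once the centers and the groups represented in each cluster have been fixed. We know of no published polynomial-time approximation guarantee for the full problem.

Most work on group fairness imposes the same constraint on every cluster. Chierichetti et al. [3] introduced fairlets for this purpose. Constant factors are known with additive violations or fractional assignments [4, 5]. For exactly fair $k$-median with several groups, tree embeddings give $O(\log K)$ [6, 7], and constant factors are known in time exponential in $K$ [8]. The polynomial-time results use the fact that two fair clusters can be merged, which fails when the clusters are owed to different groups. Matroid median [9] allows budgets for several kinds of centers, but places no constraint on the composition of a cluster.

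We borrow several tools. Section 3.2 uses the moat growing and reverse deletion of Goemans and Williamson [10]. Our center selection uses a weighted form of the random pivoting of Ailon, Charikar and Newman [11]. Reducing center selection to a problem on disjoint sets is an idea from work on $k$-center [12, 13]. Lemma 3.1(c) is a standard sensitivity bound for integer programs [14], and Lemma 3.2(a) is an exchange property of assignments going back to Shapley [15]. We include proofs of both.

### 1.3 Main Contributions

- We give constant-factor approximations for minimum representation fair $k$-medians that relax none of $\alpha$, $\boldsymbol\beta$ and $K$.
- We prove this for a more general model, in which each of a fixed number of kinds of clusters has its own budget and its own linear constraints on composition.
- We show that the optimal integral assignment cost in this model is approximated by a separable function, which can be computed before any center is chosen.
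- We minimize such functions by random pivoting and dynamic programming, avoiding the logarithmic loss of tree embeddings.
- We show that the number of groups must be bounded, and that Theorem 1.1 for $k$-means would imply a constant-factor approximation for capacitated $k$-median.

Section 2 presents the general model and the algorithm. Section 3 constructs the separable function, and Section 4 gives the hardness results. Proofs are in the appendices.

## 2 Labeled Clustering Framework

Each point $x$ has a *type* $\tau(x)\in\{1,\dots,m\}$, which records the groups it belongs to. For $U\subseteq\mathcal X$, the vector $\chi(U)\in\mathbb Z_+^m$ counts its points of each type. There is a finite set $\Sigma$ of *labels*, and each label $\sigma$ has a rational polyhedral cone $P_\sigma\subseteq\mathbb R_+^m$ of allowed compositions. The types, labels and cones are fixed. The input includes budgets $k_\sigma$ and site limits $b_x$.

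**Definition 3** (Labeled clustering). A *plan* $S$ is a set of pairs $(x,\sigma)\in\mathcal X\times\Sigma$, called *centers*, with at most $k_\sigma$ centers of label $\sigma$ and at most $b_x$ centers at $x$. An assignment of $\mathcal X$ to $S$ is *valid* if the set assigned to each center $(x,\sigma)$ has its count vector in $P_\sigma$. We write $\operatorname{cost}(S)$ for the least total distance of a valid assignment, or $\infty$ if there is none. The problem is to find a plan and a valid assignment of minimum total distance.

**Theorem 2.1.** *Labeled clustering has a constant-factor approximation.*

Theorems 1.1 and 1.2 follow by letting a label name the groups that a cluster must represent (see Appendix A).

### 2.1 The Algorithm

Let $D>\Delta$ be an integer. For a plan $S$ and a set $L\subseteq\Sigma$, define

$$\rho_L^S(x)=\text{distance from }x\text{ to the nearest center of }S\text{ whose label is not in }L,$$

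with $\rho^S_L(x)=D$ if there is no such center. This function is 1-Lipschitz. It measures how far a point must travel if the labels in $L$ cannot accommodate it.

A *price function* is a nondecreasing piecewise linear function $h:\mathbb R_+\to\mathbb R_+$ with $h(0)=0$. Given price functions $h_{L,x}$ and a number $\gamma\ge1$, put

$$\Phi_\gamma(S)=\sum_{L\subseteq\Sigma}\ \sum_{x\in\mathcal X}h_{L,x}\big(\rho_L^S(x)/\gamma\big).$$

Our structural result is that one choice of prices estimates the cost of every plan (proof in Appendix F).

**Theorem 2.2.** *There is a constant $C_0\ge1$, depending only on the cones, with the following property. For every $D$, one can compute in polynomial time price functions such that every plan $S$ satisfies:*

*(a) $\Phi_8(S)\le C_0\operatorname{cost}(S)$.*

*(b) If $\gamma\ge1$ and $C_0\gamma\Phi_\gamma(S)<D$, then a valid assignment to $S$ of cost at most $C_0\gamma\Phi_\gamma(S)$ can be computed in polynomial time.*

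Any function of this form can be minimized up to a rescaling of distances (proof in Appendix B).

**Theorem 2.3.** *Let $B=6\cdot2^{|\Sigma|}+1$. For any price functions and any $\gamma\ge1$, one can sample in polynomial time a plan $S$ with $\mathbb E\,\Phi_{\gamma B^2}(S)\le\min_{S'}\Phi_\gamma(S')$.*

**Algorithm 1** (Labeled clustering).

1. Set $D=\lfloor16C_0^2B^2n\Delta\rfloor+1$ and compute the prices of Theorem 2.2.
2. Sample a plan $S$ using Theorem 2.3 with $\gamma=8$.
3. Return the assignment of Theorem 2.2(b) with $\gamma=8B^2$. If its hypothesis does not hold, report failure.

## 3 Constructing the Prices

From now on, $a\lesssim b$ means $a\le Cb$ for a constant $C$ that depends only on the cones, and in particular not on $D$.

By Gordan's lemma [17], the integer points of a rational polyhedral cone are the nonnegative integer combinations of finitely many of them. Fix such a set of nonzero generators for each $P_\sigma$, and call them the *patterns* of $\sigma$. Every valid cluster splits into *fairlets*, that is, sets whose count vectors are patterns of its label. For $L\subseteq\Sigma$, let $A_L$ have one column for each pattern of each label in $L$, and put

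$$N_L=\{A_Lz: z\ge0\text{ integral}\},\qquad \operatorname{def}_L(U)=\min_{b\in N_L}\|\chi(U)-b\|_1 .$$

Here $N_\emptyset=\{0\}$. For $e\in\mathbb R^m$, let $L(e)$ be the set of labels all of whose patterns $F$ satisfy $\langle e,F\rangle\le0$.

A count vector can lie outside $N_L$ because its proportions are wrong or because points are indivisible. The next lemma reduces the first obstacle to finitely many directions and bounds the effect of the second (proof in Appendix C).

**Lemma 3.1.** *There are a finite set $E\subset\mathbb Z^m$ and Lipschitz functions $a_e:\mathbb R^m\to\mathbb R_+$ with $a_e(0)=0$, depending only on the cones, such that:*

*(a) Every $\phi\in\mathbb R^m$ equals $\sum_{e\in E}a_e(\phi)e$, and $a_e(\phi)>0$ implies $L(\phi)\subseteq L(e)$.*

*(b) $\operatorname{def}_L(U)\lesssim1+\sum_{e\in E:\,L\subseteq L(e)}\langle e,\chi(U)\rangle^+$.*

*(c) If $z\ge0$ is integral and $b\in N_L$, there is an integral $z'\ge0$ with $A_Lz'=b$ and $\|z-z'\|_1\lesssim\|b-A_Lz\|_1$.*

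### 3.1 Pricing Proportions with Matchings

Fix $e\in E$. At each point $x$, place $e_{\tau(x)}$ unit *demands* if this number is positive, and $-e_{\tau(x)}$ unit *supplies* if it is negative. For $\rho:\mathcal X\to\mathbb R_+$, let $f_e(\rho)$ be the minimum cost of a partial matching of demands to supplies, where a matched pair pays its distance and an unmatched demand $j$ pays $\rho(j)$.

Run the successive shortest path algorithm, without penalties [18, Chapter 17]. It produces matchings $M_0,M_1,\dots$, up to maximum size, where $M_i$ has minimum length $d(M_i)$ among matchings of size $i$. The matching $M_i$ covers the demands of $M_{i-1}$ and one new demand $j_i$, and the increments

$$\lambda_{j_i}=d(M_i)-d(M_{i-1})$$

are nonnegative and nondecreasing. Set $\lambda_j=\infty$ for demands that are never matched, and define

$$\Pi_e(\rho)=\sum_j\min\{\lambda_j,\rho(j)\}.$$

Although the demands compete for supplies, these individual prices are accurate for all Lipschitz penalties at once (proof in Appendix D).

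**Lemma 3.2.**

*(a) $f_e(\rho)\le\Pi_e(\rho)$ for every $\rho\ge0$.*

*(b) $\Pi_e(\rho)\le36f_e(\rho)$ for every 1-Lipschitz $\rho\ge0$.*

*(c) $f_e(\rho^S_{L(e)})\lesssim\operatorname{cost}(S)$ for every plan $S$.*

### 3.2 Pricing Indivisibility with Moats

Fix $L\subseteq\Sigma$. We maintain a partition of $\mathcal X$ into *moats*, initially singletons, from time $0$ to time $D$. A moat $U$ is *active* if $\chi(U)\notin N_L$. Each moat has a variable $y_U$, initially zero, which grows at unit rate while $U$ is a current active moat. Write $y(v)=\sum_{U\ni v}y_U$, summing over past and present moats.

Whenever points $u,v$ in different moats satisfy $y(u)+y(v)=d(u,v)$, we merge the two moats along the *merge edge* $uv$. Simultaneous merges are processed one at a time. For all points $u,v$ we then have

$$\sum_{U:\,|U\cap\{u,v\}|=1}y_U\le d(u,v)\quad(u\ne v),\qquad\text{with equality on merge edges.}\tag{1}$$

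Choose any point $v_U$ in each moat, and define

$$\Psi_L(\rho)=\int_0^D\#\{U\text{ active at time }t:\ \rho(v_U)>t\}\,dt .$$

Add a root $\bot$. Call a forest on $\mathcal X\cup\{\bot\}$ *$L$-feasible* if each component not containing $\bot$ has its count vector in $N_L$. The next lemma is proved in Appendix E.

**Lemma 3.3.**

*(a) $\Psi_L(\rho_L^S/8)\lesssim\operatorname{cost}(S)$ for every plan $S$.*

*(b) Let $\rho:\mathcal X\to[0,D]$, and give each edge $x\bot$ length $\rho(x)$. One can compute in polynomial time an $L$-feasible forest of length $\lesssim\Psi_L(\rho)+\sum_{e\in E:\,L\subseteq L(e)}f_e(\rho)$.*

The prices of Theorem 2.2 are obtained by collecting the terms of

$$\Phi_\gamma(S)=\sum_{e\in E}\Pi_e\big(\rho^S_{L(e)}/\gamma\big)+\sum_{L\subseteq\Sigma}\Psi_L\big(\rho^S_L/\gamma\big).\tag{2}$$

Indeed, each demand and each moat contributes a price function of a single value $\rho_L^S(x)/\gamma$.

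## 4 Hardness Results

Theorem 1.1 fixes the number of groups and uses unsquared distances. The following results explain both choices (proofs in Appendix G). They concern $K$ nonempty clusters, $\alpha=2/3$, and disjoint groups satisfying the size condition $|X_g|\ge2\beta_g$.

**Theorem 4.1.** *If the number of groups is part of the input, it is NP-hard to decide whether a feasible instance on the real line has a fair clustering of cost zero. Hence, unless P = NP, neither fair $k$-medians nor fair $k$-means can be approximated within any factor in polynomial time.*

In *capacitated $k$-median*, one opens at most $k$ facilities and assigns every client to an open facility. Facility $i$ serves at most $u_i$ clients, and the total distance is minimized. Dai and Li [16] report $O(\log k)$ as the best known ratio and a constant factor as open.

**Theorem 4.2.** *Let $c\ge 1$ be a constant. A polynomial-time $c$-approximation for Euclidean fair $k$-means with three groups gives a polynomial-time $10c$-approximation for capacitated $k$-median with arbitrary hard capacities, on metrics with polynomially bounded positive integer distances.*

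## 5 Conclusion

For a fixed threshold and a fixed number of groups, minimum representation requirements can be met exactly in polynomial time, at a constant factor above the optimal $k$-medians cost. The constant depends on the patterns and directions and can be very large, so the algorithm is not a practical replacement for MiniReL.

Our guarantee of nonempty clusters does not cover overlapping groups or groups with fewer than $p\beta_g$ members. We also leave open thresholds that are part of the input, upper bounds on cluster sizes, and $k$-means with two groups, to which Theorem 4.2 does not apply.

## References

[1] C. Lawless and O. Günlük. Fair minimum representation clustering. arXiv:2302.03151, 2023.

[2] C. Lawless and O. Günlük. Fair clustering with minimum representation constraints. arXiv:2409.02963, 2024.

[3] F. Chierichetti, R. Kumar, S. Lattanzi and S. Vassilvitskii. Fair clustering through fairlets. NeurIPS, 2017.

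[4] S. Bera, D. Chakrabarty, N. Flores and M. Negahbani. Fair algorithms for clustering. NeurIPS, 2019.

[5] K. Cheng, G. Mo, S. Song and H. Ding. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974, 2026.

[6] Z. Dai, Y. Makarychev and A. Vakilian. Fair representation clustering with several protected classes. arXiv:2202.01391, 2022.

[7] A. Vakilian. Tight approximations for pairwise fair clustering via scalar repair on tree embeddings. arXiv:2611.40409, 2026.

[8] S. Bandyapadhyay, F. Fomin and K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. arXiv:2007.10137, 2020.

[9] R. Krishnaswamy, A. Kumar, V. Nagarajan, Y. Sabharwal and B. Saha. The matroid median problem. SODA, 2011.

[10] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. SIAM J. Comput. 24, 1995.

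[11] N. Ailon, M. Charikar and A. Newman. Aggregating inconsistent information: ranking and clustering. J. ACM 55, 2008.

[12] D. Chakrabarty and M. Negahbani. Generalized center problems with outliers. ACM Trans. Algorithms 15, 2019.

[13] G. Anegg, L. Vargas Koch and R. Zenklusen. Techniques for generalized colorful $k$-center problems. arXiv:2207.02609, 2022.

[14] W. Cook, A. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. Math. Program. 34, 1986.

[15] L. Shapley. Complements and substitutes in the optimal assignment problem. Naval Res. Logist. Quart. 9, 1962.

[16] H. Dai and S. Li. Simpler algorithms for capacitated $k$-median with $(1+\epsilon)$-violations using new inequalities. arXiv:2610.23348, 2026.

[17] D. Cox, J. Little and H. Schenck. *Toric Varieties.* AMS, 2011.

[18] A. Schrijver. *Combinatorial Optimization.* Springer, 2003.

## A Proofs of Theorems 2.1, 1.2 and 1.1

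**Theorem 2.1.** On a feasible instance, $\mathrm{OPT}\le n\Delta$. Theorems 2.2(a) and 2.3 give $\mathbb E\,\Phi_{8B^2}(S)\le C_0\mathrm{OPT}$. By Markov's inequality, with probability at least $1/2$,

$$C_0\cdot8B^2\cdot\Phi_{8B^2}(S)\le16C_0^2B^2\,\mathrm{OPT}<D.$$

In that event, Algorithm 1 returns a valid assignment of cost at most $16C_0^2B^2\,\mathrm{OPT}$. ∎

In both reductions below, a cluster may be served by a center $c$ that is not one of its members. Replacing $c$ by the member $c'$ nearest to it at most doubles the cost, because $d(x,c')\le d(x,c)+d(c,c')\le2d(x,c)$ for every member $x$.

**Theorem 1.2.** Take one label for each $\sigma\subseteq\mathcal G$. Its cone requires every $g\in\sigma$ to have at least an $\alpha_g$ share. Enumerate the polynomially many budget vectors with

$$\sum_\sigma k_\sigma=K,\qquad\sum_{\sigma\ni g}k_\sigma\ge\beta_g\quad(g\in\mathcal G).$$

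Set $b_x=|\Sigma|$, or, if the centers are prescribed, let $b_x$ be the number of them at $x$. Run Algorithm 1 on each budget vector and keep the best result.

Label each cluster of an optimal solution by the set of groups it represents, and merge clusters with the same center and label. This gives a valid assignment of cost $\mathrm{OPT}$ for one of the budget vectors. Conversely, any valid assignment, padded with empty clusters, is a fair partition into $K$ clusters. ∎

**Theorem 1.1.** Take one label for each group $g$, with budget $\beta_g$ and the cone in which $g$ has at least an $\alpha$ share. Add a label with cone $\mathbb R^m_+$ and budget $K-\sum_g\beta_g$, and set $b_x=|\Sigma|$. Since $\alpha>1/2$ and the groups are disjoint, a nonempty cluster represents at most one group. So the labeled optimum is at most $\mathrm{OPT}$.

Apply Theorem 2.1 and discard empty clusters. We now split clusters, serving both pieces from the old center, so the cost does not change. While some group $g$ has fewer than $\beta_g$ clusters labeled $g$, do one of the following.

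- If a point of $X_g$ lies in a cluster with another label, make it a singleton labeled $g$. The old cluster remains valid. It also remains nonempty if its label is a group.
- Otherwise, since $|X_g|\ge p\beta_g$, some cluster labeled $g$ has $s>p$ members of $g$. It has $s'\le(q-p)s/p$ other points. Split off $p$ members and $\min(s',q-p)$ other points. Both pieces are nonempty and $\alpha$-represent $g$, and we label both $g$.

This ends with a fair partition into at most $K$ nonempty clusters. While there are fewer than $K$, some cluster has at least two points, because $K\le n$. Remove one point from it to form a singleton, choosing a point outside the labeling group if there is one. Fairness is preserved. Finally, move each center into its cluster. ∎

## B Proof of Theorem 2.3

After rescaling the price functions we may take $\gamma=1$. Put $\mu=2^{|\Sigma|}$. The *levels* are the integers $i\ge0$ with $r_i:=B^{i-2}<D$. Set $r_{-1}=0$ and

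$$w_{L,i}(x)=h_{L,x}(r_i)-h_{L,x}(r_{i-1}).$$

For every integer $0\le s\le D$, telescoping gives

$$h_{L,x}(s/B^2)\le\sum_iw_{L,i}(x)\mathbf 1[s>Br_i],\qquad\sum_iw_{L,i}(x)\mathbf 1[s>r_i]\le h_{L,x}(s).\tag{3}$$

For the first inequality, note that if $s\ge1$, the largest $i$ with $Br_i<s$ is a level and satisfies $r_i\ge s/B^2$.

**Pivots.** Do the following for each pair $(L,i)$, writing $w=w_{L,i}$. Let $R$ be the set of points of positive weight. While $R\neq\emptyset$, draw a *pivot* $u\in R$ with probability $w(u)/w(R)$. Remove from $R$ all points within distance $3\mu r_i$ of $u$, and send their weight to $u$. Let $\hat w_{L,i}(u)$ be the weight received by $u$, which is zero if $u$ is not a pivot.

Condition on the history before a round. For $x,u\in R$ within distance $3\mu r_i$, the expected weight sent from $x$ to $u$ in that round is $w(x)w(u)/w(R)$. This is symmetric in $x$ and $u$. So each point receives, in expectation, as much as it sends:

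$$\mathbb E\,\hat w_{L,i}(u)=w_{L,i}(u).\tag{4}$$

**A common hierarchy.** We build successively coarser partitions $\mathcal P_i$ of $\mathcal X$ whose parts have diameter at most $(3\mu+1)r_i$. Start with the partition $\mathcal P_{-1}$ into singletons. To obtain $\mathcal P_i$, take each level-$i$ pivot $u$, for every $L$, and merge all parts that meet the closed ball of radius $r_i$ around $u$.

To check the diameter, note that parts of $\mathcal P_{i-1}$ have diameter at most $r_i$. Regard pivots for different $L$ as distinct, and call two pivots adjacent if their balls meet a common part of $\mathcal P_{i-1}$. Adjacent pivots are within distance $3r_i$. A connected set of $\mu+1$ pivots would contain two pivots for the same $L$ within distance $3\mu r_i$, which is impossible. So each connected set has at most $\mu$ pivots. Every point of a merged part is within $2r_i$ of one of them, so the diameter is at most $3(\mu-1)r_i+4r_i$, as required.

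**The objective.** Let $I_{L,i,u}(S)=1$ if the part of $\mathcal P_i$ containing $u$ has no center of $S$ with label outside $L$, and $0$ otherwise. Put

$$\Theta(S)=\sum_{L,i,u}\hat w_{L,i}(u)\,I_{L,i,u}(S).$$

If $x$ sent its $(L,i)$-weight to $u$, then

$$\mathbf 1[\rho_L^S(x)>Br_i]\le I_{L,i,u}(S)\le\mathbf 1[\rho_L^S(u)>r_i].$$

The first inequality holds because the whole part is within distance $3\mu r_i+(3\mu+1)r_i=Br_i$ of $x$. The second holds because the part contains the ball around $u$. By (3) and (4), every plan satisfies $\Phi_{B^2}(S)\le\Theta(S)$, and every fixed plan satisfies $\mathbb E\,\Theta(S')\le\Phi_1(S')$. It therefore suffices to return a minimizer of $\Theta$.

**Minimization.** The partitions form a tree with root $\mathcal X$ and $O(n\log D)$ nodes. The contribution of a node to $\Theta$ depends only on which labels occur in it. For each node and each vector in $\{0,\dots,n\}^\Sigma$, compute the least contribution of its subtree when it contains that many centers of each label. At a leaf $x$, enumerate the label sets of size at most $b_x$. At other nodes, combine the children one at a time. At the root, take the best vector within the budgets. This takes polynomial time. ∎

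## C Proof of Lemma 3.1

**(a)** The coordinate hyperplanes and the hyperplanes orthogonal to the patterns divide $\mathbb R^m$ into a fan of pointed rational cones. Every such fan has a refinement into rational simplicial cones meeting face to face [17, §11.1]. Let $E$ contain one integer generator of each ray of the refinement.

Write $\phi$ in terms of the generators of a cone containing it. Let $a_e(\phi)$ be the coefficient of $e$, and zero if $e$ is not one of those generators. These functions are well defined, continuous, and linear on each of finitely many cones. Hence they are Lipschitz.

For each pattern $F$, the function $\langle\cdot,F\rangle$ does not take both signs on any one cone. So $a_e(\phi)>0$ and $\langle e,F\rangle>0$ imply $\langle\phi,F\rangle>0$. This gives $L(\phi)\subseteq L(e)$.

**(b)** The Euclidean distance from $\chi(U)$ to the cone $\{A_Lz:z\ge0\}$ equals $\langle\phi,\chi(U)\rangle$ for some $\phi$ in the polar cone with $\|\phi\|_2\le1$. Membership in the polar cone means $L\subseteq L(\phi)$. Expand $\phi$ by (a). The coefficients are bounded, and only directions with $L\subseteq L(e)$ occur. Finally, rounding down the coefficients $z$ of the nearest point of the cone gives a point of $N_L$ and adds $O(1)$ to the distance.

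**(c)** Write $b=A_Lz''$ with $z''\ge0$ integral. In each orthant, the integer pairs $(\xi,\delta)$ with $A_L\xi=\delta$ are finitely generated, by Gordan's lemma. Write $(z''-z,\ b-A_Lz)$ as a sum of generators from its orthant, and discard those with $\delta=0$.

There is no cancellation within an orthant, so at most $\|b-A_Lz\|_1$ terms remain. Add their $\xi$-parts to $z$ to obtain $z'$. Then $A_Lz'=b$ and $\|z-z'\|_1\lesssim\|b-A_Lz\|_1$. Each coordinate of $z'$ lies between those of $z$ and $z''$, so $z'\ge0$. ∎

## D Proof of Lemma 3.2

**(a)** Let $c(J)$ be the least length of a matching covering exactly the demands in $J$. We claim that

$$c(J\cup\{j_i\})\le c(J)+\lambda_{j_i}\qquad\text{for }J\subseteq\{j_1,\dots,j_{i-1}\}.$$

Take an optimal matching $Q$ for $J$, and follow the path from $j_i$ that alternates between $M_i$ and $Q$. Every demand reached by an edge of $Q$ is covered by $M_i$, so the path ends at a supply. Exchanging the two matchings along it gives matchings for $J\cup\{j_i\}$ and for $\{j_1,\dots,j_{i-1}\}$. Thus $c(J\cup\{j_i\})+d(M_{i-1})\le c(J)+d(M_i)$, which is the claim.

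By induction, $c(J)\le\sum_{j\in J}\lambda_j$. Now match $J=\{j:\lambda_j\le\rho(j)\}$ and pay the penalty for the other demands.

**(b)** We first prove a local estimate. Let $A$ be a set of demands, let $r>0$, and let $W$ be the set of demands at distance less than $r$ from $A$. Let $\eta(s)$ be the optimal cost when only the demands in $W$ are present, all supplies are available, and every penalty equals $s$. We claim that

$$\sum_{j\in A}\min(\lambda_j,r)\le3\eta(r).\tag{5}$$

Fix $s\in(0,r)$ that is neither a breakpoint of $\eta$ nor the difference of the lengths of two matchings. This excludes finitely many values. Let $Q$ attain $\eta(s)$. It leaves $\eta'(s)$ demands of $W$ unmatched, and $d(Q)\le\eta(r)$. Let $M$ be the matching $M_i$ that covers $\{j:\lambda_j\le s\}$. It is optimal for the full instance with uniform penalty $s$.

From each $j\in A$ with $\lambda_j>s$, follow the maximal path that alternates between $Q$ and $M$. It may have no edges. These paths are vertex-disjoint, and there are three ways in which one could end.

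1. *At a supply.* Let $\delta$ be the length of its $Q$-edges minus the length of its $M$-edges. Augmenting $M$ along the path shows that $\delta\ge s$. The reverse exchange in $Q$ shows that $\delta\le s$. This contradicts the choice of $s$.
2. *At a demand in $W$.* That demand is unmatched in $Q$, so there are at most $\eta'(s)$ such paths.
3. *At a demand outside $W$.* The path has length at least $r$. Exchanging along it preserves the size of $M$, so its $Q$-edges are in total at least as long as its $M$-edges. They therefore have length at least $r/2$, and there are at most $2\eta(r)/r$ such paths.

Hence $\#\{j\in A:\lambda_j>s\}\le\eta'(s)+2\eta(r)/r$. Integrating over $s\in(0,r)$ proves (5).

For each $r\in\{2^i:i\in\mathbb Z\}$, apply (5) to $A=\{j:2r\le\rho(j)<4r\}$. These demands contribute at most $12\eta(r)$ to $\Pi_e(\rho)$. Since $\rho$ is 1-Lipschitz, $r<\rho<5r$ on $W$. So $\eta(r)$ is at most the amount paid by the demands of $W$ in an optimal solution for $f_e(\rho)$. Each demand lies in $W$ for at most three values of $r$. Summing over $r$ proves (b).

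**(c)** Take an optimal valid assignment to $S$. A cluster $C$ with label in $L(e)$ has $\langle e,\chi(C)\rangle\le0$, so its demands can be matched to its own supplies. Bound each matched distance by the path through the center. In every other cluster, leave the demands unmatched. Each of their penalties is at most the distance to the center. The total is at most $\|e\|_\infty\operatorname{cost}(S)$. ∎

## E Proof of Lemma 3.3

**(a)** Write $\rho=\rho_L^S$. Split the clusters of an optimal valid assignment into fairlets. Let $\pi_x$ be the total assignment cost of the fairlet containing $x$. Fairlets have bounded size, so $\sum_x\pi_x\lesssim\operatorname{cost}(S)$.

Fix $r\in\{2^i:i\in\mathbb Z\}$, and put

$$A=\{x:4r\le\rho(x)<8r\},\qquad W=\{x:r<\rho(x)<11r\}.$$

Then $d(A,\mathcal X\setminus W)\ge3r$. Moats with $v_U\in A$ contribute to $\Psi_L(\rho/8)$ only before time $r$, so we stop the process there. Call a moat *inner* if it is contained in $W$, and *outer* otherwise. Let $Y$ be the sum of $y_U$ over all inner moats.

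*Step 1: $Y\le\sum_{x\in W}\pi_x$.* An active moat $U$ is not a union of fairlets with labels in $L$. It therefore contains a point $x$ whose fairlet either has a label outside $L$ or is not contained in $U$. Charge each active inner moat to such a point.

If the label of $x$ is outside $L$, its total charge is at most $r<\rho(x)\le\pi_x$. Otherwise, the moats charged to $x$ form a chain, and the largest misses some point $x'$ of its fairlet. By (1), the total charge is at most $d(x,x')\le\pi_x$.

*Step 2: few outer moats meet $A$.* For a moat $U$ at time $t$, let $Y(U)$ be the current sum of $y_{U'}$ over past and present inner moats $U'\subseteq U$. We claim that, for all $v,v'\in U$,

$$d(v,v')+y(v)+y(v')\le2Y(U)\qquad\text{if }U\text{ is inner},\tag{6}$$

$$d(v,\mathcal X\setminus W)+y(v)\le2Y(U)+t\qquad\text{if }U\text{ is outer}.\tag{7}$$

Both hold initially and are preserved as time passes. Suppose $U$ and $U'$ merge along $uu'$, with $u\in U$ and $u'\in U'$, and let $v\in U$. If $U$ is outer, (7) persists for $v$. If $U$ is inner, then (6) and $d(u,u')=y(u)+y(u')$ give

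$$d(v,u')+y(v)\le2Y(U)+y(u').$$

If $U'$ is inner, combine this with (6) for $u',v'\in U'$. If $U'$ is outer, combine it with (7) for $u'$. In both cases the triangle inequality gives the required bound for the merged moat. This proves the claim.

An outer moat that meets $A$ at a time $t\le r$ has $3r\le2Y(U)+r$ by (7), so $Y(U)\ge r$. Current moats are disjoint, so at any time there are at most $Y/r$ such moats.

*Step 3.* Among moats with $v_U\in A$, the inner ones contribute at most $Y$ to $\Psi_L(\rho/8)$, and the outer ones contribute at most $r\cdot Y/r$. Each point lies in $W$ for at most four values of $r$. Hence $\Psi_L(\rho/8)\le8\sum_x\pi_x$.

**(b)** Replay the process. A moat is *grounded* at time $t$ if it contains a point with $\rho(x)\le t$, and *free* otherwise. Build a graph $H$ by the following rules, applying the first before the second at equal times.

- When a free moat becomes grounded because $t$ reaches $\rho(x)$, add one such edge $x\bot$.
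- When two moats merge, add the merge edge unless both are grounded.

Let $H_t$ be the set of edges added by time $t$. Its components are the free moats and one root component, which contains $\bot$ and all grounded moats. So $H=H_D$ is a spanning tree, and it is $L$-feasible.

Scan the edges of $H$ in reverse order, deleting each edge whose removal preserves $L$-feasibility. Return the resulting forest $H'$. Since $N_L$ is closed under addition, adding edges preserves feasibility. Hence $H_t\cup H'$ is feasible. Moreover, removing any edge of $H'\setminus H_t$ from it destroys feasibility, since all of $H_t\cup H'$ was present when that edge was scanned.

Fix a time $t$ at which no event occurs, and contract the components of $H_t$. The edges of $H'\setminus H_t$ form a forest on the resulting nodes. *Mark* the root node and the active free moats, and let $\deg(t)$ be the sum of their degrees. By (1), and because an edge $x\bot$ is added at time $\rho(x)$, the length of $H'$ is at most $\int_0^D\deg(t)\,dt$.

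In a nontrivial tree with $a$ marked nodes and $s$ unmarked leaves, the marked degrees sum to at most $2a+s-2$. The tree containing the root has $s=0$, because an unmarked leaf has its count vector in $N_L$ and could be cut off.

Consider any other tree. Its total count vector $b$ lies in $N_L$. For each of its nodes $U$, choose an integral $z^U\ge0$ with $\|\chi(U)-A_Lz^U\|_1=\operatorname{def}_L(U)$. Put $z=\sum_Uz^U$ and $\delta=\sum_U\operatorname{def}_L(U)$. Lemma 3.1(c) gives $z'$ with $A_Lz'=b$ and $\|z-z'\|_1\lesssim\delta$. Select at most $\|z-z'\|_1$ nodes whose vectors $z^U$ sum to at least $(z-z')^+$ in every coordinate.

For an unselected, unmarked node $U$ we have $z'\ge z^U$ and $A_Lz^U=\chi(U)$. Thus both $\chi(U)$ and $b-\chi(U)$ lie in $N_L$. If $U$ were a leaf, it could be cut off. So every unmarked leaf is selected, and $s\lesssim\delta$.

Active moats have $\operatorname{def}_L(U)\ge1$. Summing over the trees and applying Lemma 3.1(b), we get

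$$\deg(t)\lesssim\sum_{U\text{ active, free}}\operatorname{def}_L(U)\lesssim\sum_{U\text{ active, free}}\Big(1+\sum_{e\in E:\,L\subseteq L(e)}\langle e,\chi(U)\rangle^+\Big).$$

The terms $1$ integrate to at most $\Psi_L(\rho)$. For the terms of a direction $e$, fix an optimal solution for $f_e(\rho)$. At least $\langle e,\chi(U)\rangle^+$ demands in $U$ are unmatched or matched outside $U$. An unmatched demand $j$ lies in a free moat for time at most $\rho(j)$. By (1), a matched demand lies in an active moat without its partner for time at most their distance. So these terms integrate to at most $f_e(\rho)$. ∎

## F Proof of Theorem 2.2

Use the prices in (2). Part (a) follows from Lemma 3.2(b), Lemma 3.2(c) and Lemma 3.3(a). We prove (b) in three steps, writing $\rho_L=\rho_L^S$.

**Step 1: dividing the instance into feasible pieces.** Build a multigraph $\Gamma$ on $\mathcal X$ as follows.

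- For each $e\in E$, take an optimal solution for $f_e(\rho_{L(e)}/\gamma)$. Include its matching edges. Link each unmatched demand to the nearest center with label outside $L(e)$.
- For each $L\subseteq\Sigma$, take the forest of Lemma 3.3(b) for $\rho_L/\gamma$. Include its edges, replacing each $x\bot$ by a link from $x$ to the nearest center with label outside $L$.

For the moment, count a link to a nonexistent center as having length $D$. Each link is $\gamma$ times as long as the penalty it replaces. Also, $L\subseteq L(e)$ implies $\rho_L\le\rho_{L(e)}$. Lemmas 3.2(a) and 3.3(b) therefore show that the total length of $\Gamma$ is $\lesssim\gamma\Phi_\gamma(S)$. For $C_0$ large enough this length is less than $D$, so all the links exist.

Let $U$ be a component of $\Gamma$, let $\ell(U)$ be the total length of its edges, and let $L$ be the set of labels of the centers located in $U$. The forest for this $L$ has no root edge at a point of $U$, since its link would lead to a center in $U$ with label outside $L$. So $U$ is a union of components of that forest that avoid $\bot$, and

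$$\chi(U)\in N_L.\tag{8}$$

It remains to assign $U$ validly to its own centers at cost $\lesssim\ell(U)$.

**Step 2: a fractional assignment.** Let $v$ range over $U$, let $c$ range over the centers in $U$, and let $F$ range over the patterns of the label of $c$. Consider the linear program

$$\min\sum_{v,c}d(v,c)\,\xi_{vc}\quad\text{s.t.}\quad\sum_c\xi_{vc}=1\ \ \forall v,\qquad\sum_v\xi_{vc}\,\chi(\{v\})=\sum_F\omega_{cF}F\ \ \forall c,\qquad \xi,\omega\ge0 .$$

It is feasible by (8). Its dual maximizes $\sum_v\nu_v$ subject to

$$\nu_v\le\psi_{c,\tau(v)}+d(v,c),\qquad\langle\psi_c,F\rangle\le0 .$$

Given a dual solution, define $\phi:U\to\mathbb R^m$ by $\phi_a(v)=\min_c\big(\psi_{c,a}+d(v,c)\big)$. Each coordinate is 1-Lipschitz, and $\nu_v\le\phi_{\tau(v)}(v)$. At a center $c$ we have $\phi(c)\le\psi_c$. Patterns are nonnegative, so the label of $c$ lies in $L(\phi(c))$.

Put $\theta_e(v)=a_e(\phi(v))$. By Lemma 3.1(a), $\theta_e$ is nonnegative and $O(1)$-Lipschitz, and it vanishes at every center in $U$ with label outside $L(e)$. Moreover,

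$$\sum_v\nu_v\le\sum_{e\in E}\sum_{v\in U}\theta_e(v)\,e_{\tau(v)}.$$

The inner sum is the total of $\theta_e$ over the demands in $U$, minus its total over the supplies in $U$. Group its terms by the matching for $e$, whose edges do not leave $U$. A matched pair contributes at most a constant times its distance. An unmatched demand contributes at most a constant times the length of its link. An unmatched supply contributes at most zero. By duality, the linear program has value $\lesssim\ell(U)$.

**Step 3: rounding.** Traverse a spanning tree of the component to order its centers $c_1,c_2,\dots$ so that $\sum_id(c_i,c_{i+1})\le2\ell(U)$. Take an optimal solution $(\xi,\omega)$, and set $\omega_{cF}=0$ for columns $F$ of $A_L$ that belong to a label other than that of $c$. Define

$$\omega'_{c_iF}=\Big\lfloor\sum_{j\le i}\omega_{c_jF}\Big\rfloor-\Big\lfloor\sum_{j<i}\omega_{c_jF}\Big\rfloor .$$

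These are nonnegative integers, and they vanish wherever $\omega$ does. Their totals $z_F=\sum_c\omega'_{cF}$ satisfy $\|\chi(U)-A_Lz\|_1\lesssim1$.

By (8) and Lemma 3.1(c), we can delete and insert $O(1)$ patterns so that all the patterns sum to exactly $\chi(U)$. Each inserted pattern has a label in $L$, so it can be placed at a center of $U$ with that label. The patterns at a center now specify an integer number of slots for each type, and this vector lies in the center's cone.

For each type, compare the slots with the fractional loads under $\xi$. The totals agree, and on every prefix $c_1,\dots,c_i$ they differ by $O(1)$. The loads can therefore be moved to the slots by sending $O(1)$ units between each pair of consecutive centers, at cost $\lesssim\ell(U)$. By the triangle inequality, some fractional assignment of $U$ fills the slots exactly and costs $\lesssim\ell(U)$.

Filling the slots is a transportation problem with integer data, so we can compute an integral solution that costs no more. It is a valid assignment. Summing over the components of $\Gamma$ proves (b). ∎

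## G Proofs of Theorems 4.1 and 4.2

**Theorem 4.1.** Take a 3-SAT formula in which every literal occurs. Create one site on the line for each literal and one for each clause. Create one group for each variable, one for each occurrence of a literal, and one private group for each site. Place points as follows.

- At the site of a literal with $o$ occurrences, place $2o$ points of its variable group, $2$ points of each of its occurrence groups, and $2o$ private points.
- At the site of a clause, place $2$ points of each of its three occurrence groups and $6$ private points.

Set every $\beta_g=1$ and $K=|\mathcal G|$. The instance is feasible, since each group can form its own cluster. In any fair clustering, each group is represented in exactly one cluster, and each cluster represents exactly one group.

At cost zero, every cluster lies at a single site. Say that this site *holds* the represented group. A site can be partitioned into clusters for a given set of its groups if and only if those groups make up at least $2/3$ of its points. Necessity follows by summing over the clusters. For sufficiency, all group sizes at a site are even, and $2s$ members can absorb $s$ other points.

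Every site holds its private group. A literal site must in addition hold its variable group or all of its occurrence groups. A clause site must hold at least one of its occurrence groups.

Given a clustering of cost zero, call a literal true if its site holds the variable group. A clause can then hold only occurrences of true literals, so the formula is satisfied. Conversely, given a satisfying assignment, let each true literal hold its variable group and pass its occurrence groups to the clauses, and let each false literal hold its occurrence groups. This gives a fair clustering of cost zero. ∎

**Theorem 4.2.** Take a feasible instance with facilities $I$, clients $J$, distances in $[1,\Delta]$ and optimal value $V$. We may assume $1\le u_i\le|J|$ and $1\le k\le|I|$. Let $T=\lfloor6c|J|\Delta\rfloor+1$.

Place the elements of $I\cup J$ at the standard unit vectors of $\mathbb R^{I\cup J}$. Divide the segment from each $i\in I$ to each $j\in J$ into $n_{ij}=\lceil T/d(i,j)\rceil\le2T/d(i,j)$ equal steps. Place

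- $3$ blue points at each client;
- $3$ blue and $6$ red points at each interior division point;
- $2u_i$ green and $4u_i$ red points at each facility $i$.

Let $\beta_{\rm red}$ be the number of sites with red points. Set $\beta_{\rm green}=k$, $\beta_{\rm blue}=0$ and $K=\beta_{\rm red}+k$.

*From an assignment to a clustering.* Take an optimal solution with exactly $k$ open facilities. Put a red cluster at every site with red points, and a green cluster at every open facility. If $j$ is served by $i$, shift three blue points across each step from $j$ to $i$. Interior sites and closed facilities remain two-thirds red. An open facility receives at most $3u_i$ blue points, of which its green cluster can take $u_i$ and its red cluster $2u_i$. Client $j$ costs $3n_{ij}\cdot2/n_{ij}^2\le6d(i,j)/T$. So the assumed algorithm returns a fair clustering of cost

$$Z\le6cV/T<1 .$$

*From a clustering to an assignment.* Exactly $k$ clusters represent green, and all others represent red. A cluster with green points from two facilities would cost at least $1$. So the green clusters determine a set $I'$ of at most $k$ facilities, which we open.

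By transportation duality, the cost of assigning $J$ to $I'$ is the supremum of

$$\sum_{j\in J}\theta(j)-\sum_{i\in I'}u_i\theta(i)$$

over nonnegative functions $\theta$ on $I\cup J$ that are 1-Lipschitz for $d$. The supremum is infinite if no assignment exists. Fix such a $\theta$ and extend it linearly along the segments. We claim that all data points $x,x'$ satisfy

$$|\theta(x)-\theta(x')|\le2T\|x-x'\|^2.\tag{9}$$

If they are $s\ge1$ steps apart on one segment, the left side is at most $d(i,j)s/n_{ij}\le2Ts/n_{ij}^2\le T\|x-x'\|^2$. Two segments with a common endpoint $v$ meet at $60^\circ$, so $\|x-v\|^2+\|x'-v\|^2\le2\|x-x'\|^2$, and we apply the first case twice. Points on disjoint segments have squared distance at least $1$, while $\theta$ varies by at most $\Delta\le T$. This proves (9).

Give each red point the charge $\kappa(x)=-1/2$, and every other point the charge $1$. All sites except the clients have total charge zero, so $\sum_x\kappa(x)\theta(x)=3\sum_j\theta(j)$. A red cluster has total charge at most zero. A green cluster has charge at most $3/2$ times its number of green points, so the green clusters of facility $i$ have total charge at most $3u_i$.

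In each cluster $C$, let $x_C$ be the point of the represented color nearest to the mean. That color makes up at least $2/3$ of $C$, so $\sum_{x\in C}\|x-x_C\|^2$ is at most $5/2$ times the cost of $C$. Replacing each $\theta(x)$ by $\theta(x_C)$ and using (9) gives

$$3\sum_{j\in J}\theta(j)\le3\sum_{i\in I'}u_i\theta(i)+5TZ .$$

Hence $J$ can be assigned to $I'$ at cost at most $5TZ/3\le10cV$, and a minimum-cost flow finds such an assignment. ∎
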